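# A Short Convergence Proof for Decentralized Finite-Sum Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metelev et al. (2024) proved an accelerated linear rate for ADOM+VR, a method for strongly convex finite sums stored on a time-varying network. We prove their theorem, for the same recursion and under the same assumptions, by adding three short inequalities. The first concerns the primal-dual step, the second the stochastic oracle, and the third the network. The parameters are chosen so that all three have the same contraction factor. The resulting bound also has a better dependence on the batch size. Separately, we give a short proof of their guarantee for the nonconvex method GT-PAGE, with the network factor $\chi^3$ lowered to $\chi^2$.

## 1 Introduction

### 1.1 Decentralized optimization

Suppose that $m$ nodes have to solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^m F_i(x),\tag{1}$$
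where only node $i$ knows $F_i$. Messages travel along the edges of a graph that may be different in every round. The speed at which these graphs mix information is measured by a condition number $\chi\ge1$.

### 1.2 Variance reduction

In learning problems, each local objective is an average over data:
$$F_i(x)=\frac1n\sum_{j=1}^n f_{ij}(x).$$
A variance-reduced method samples $b$ terms per iteration and corrects the sample with an occasionally computed full gradient (Johnson and Zhang, 2013). The two instances relevant here are Katyusha (Allen-Zhu, 2017) and PAGE (Li et al., 2021).

### 1.3 Decentralized optimization and variance reduction

Metelev et al. (2024) brought variance reduction to time-varying networks. In the notation of Section 3, their Theorem 4.1 (Theorem 3.2 in another arXiv version) states that, for $b\ge\overline L/L$, ADOM+VR reaches accuracy $\varepsilon$ after
$$N=\mathcal O\left(\left(\frac nb+\left(\frac{\sqrt n}{b}+\frac{n\overline L}{b^2L}+\chi\right)\sqrt{\frac L\mu}\right)\log\frac1\varepsilon\right)\tag{2}$$
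iterations. Their proof consists of ten lemmas, several of them long computations, and we know of no other. This paper contributes the following.

- **Strongly convex case.** We derive (2) from three short lemmas. The proof covers every admissible batch size and nonsymmetric gossip matrices, and it needs no extra consensus rounds. Its only outside ingredient is the textbook inequality (3).
- **Batch size.** The same proof replaces $n\overline L/(b^2L)$ in (2) by its square root.
- **Nonconvex case.** An independent argument proves their guarantee for GT-PAGE, with $\chi^2$ in place of $\chi^3$.

We do not revisit their lower bounds.

## 2 Related Work

The closest work is Appendix A of Metelev et al. (2024), which extends the analysis of the deterministic method ADOM+ (Kovalev et al., 2021a). Our potential is built from the same quantities as theirs. The changes are in the parameters, the division of the argument, and the estimates; see Section 4.1. The corrected variable $z-e$ used below comes from ADOM (Kovalev et al., 2021b) and the theory of error feedback (Stich and Karimireddy, 2019).

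Other analyses treat neighboring settings. Accelerated gradient tracking (Li and Lin, 2021) uses full gradients and needs repeated consensus rounds to obtain a linear dependence on $\chi$. The accelerated variance-reduced methods of Li et al. (2020) are for static graphs. The one-step analysis of Alghunaim (2026) concerns gradient tracking without acceleration or variance reduction.

We borrow several ideas from elsewhere. The variance bound and its cancellation by negative momentum are due to Allen-Zhu (2017), and the random snapshot is that of Kovalev et al. (2020). Equal interpolation and extrapolation coefficients are standard in centralized acceleration (Tseng, 2008). For $\chi=1$, our rate is the one proved for loopless Katyusha by Qian et al. (2019).

Adding inequalities whose cross terms cancel is the viewpoint of dissipativity theory; see Hu and Lessard (2017) and, for distributed methods, Karakai et al. (2025) and Li et al. (2026). The nonconvex proof is a small-gain argument in the manner of Nedić et al. (2017). It bounds errors summed over time, as in Xin et al. (2020).

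| Algorithm | Metelev et al. (2024) | This paper |
|---|---|---|
| ADOM+VR | $\frac nb+\left(\frac{\sqrt n}b+\frac{n\overline L}{b^2L}+\chi\right)\sqrt{\frac L\mu}$ | $\frac nb+\left(\sqrt{\frac{n\overline L}{b^2L}}+\chi\right)\sqrt{\frac L\mu}$ |
| GT-PAGE | $\chi^3K\Delta/\varepsilon^2$ | $\chi^2K\Delta/\varepsilon^2$ |

*Table 1: Iteration counts up to constants, with the logarithm dropped in the first row. For $K$ and $\Delta$, see Section 4.2.*

## 3 Notation and Assumptions

For $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, let $F(x)=\sum_iF_i(x_i)$ and $\bar x=\frac1m\sum_ix_i$. Let $\mathcal L=\{x:x_1=\dots=x_m\}$, and let $\mathbf P$ be the orthogonal projector onto $\mathcal L^\perp=\{x:\bar x=0\}$. An $m\times m$ matrix $\mathbf W$ acts on this space as $\mathbf W\otimes\mathbf I_d$.

Write $\mathrm D_h(a,c)=h(a)-h(c)-\langle\nabla h(c),a-c\rangle$. A function is $M$-smooth if its gradient is $M$-Lipschitz. Every convex $M$-smooth $h$ satisfies (Nesterov, 2004, Theorem 2.1.5)
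$$\frac1{2M}\|\nabla h(a)-\nabla h(c)\|^2\le \mathrm D_h(a,c)\le\frac M2\|a-c\|^2.\tag{3}$$
The upper bound does not require convexity.

The following assumptions are those of Metelev et al. (2024).

**Assumption 3.1.** Every $F_i$ is $L$-smooth.

**Assumption 3.2.** Every $f_{ij}$ is convex and $L_{ij}$-smooth. We put $\overline L_i=\frac1n\sum_jL_{ij}$ and $\overline L=\max_i\overline L_i$.

**Assumption 3.3.** For all $i,a,c$, we have $\frac1n\sum_j\|\nabla f_{ij}(a)-\nabla f_{ij}(c)\|^2\le\hat L^2\|a-c\|^2$.

**Assumption 3.4.** Every $F_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.5.** The gossip matrices $\mathbf W(k)$ have these properties:

1. Their off-diagonal nonzero entries correspond to the edges present in round $k$.
2. $\mathbf W(k)$ vanishes on $\mathcal L$.
3. The range of $\mathbf W(k)$ lies in $\mathcal L^\perp$.
4. $\|a-\mathbf W(k)a\|^2\le(1-\chi^{-1})\|a\|^2$ for $a\in\mathcal L^\perp$.

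Properties 2 and 3 give $\mathbf W(k)=\mathbf P\mathbf W(k)=\mathbf W(k)\mathbf P$. Splitting an arbitrary $a$ along $\mathcal L\oplus\mathcal L^\perp$, we obtain
$$\|a-\mathbf W(k)a\|^2\le\|a\|^2-\chi^{-1}\|\mathbf Pa\|^2.\tag{4}$$

## 4 Algorithms

Both algorithms in this section are due to Metelev et al. (2024).

### 4.1 Strongly Convex Case

Let $x^*\in\mathcal L$ consist of $m$ copies of the solution of (1), so that $\nabla F(x^*)\in\mathcal L^\perp$. We write $r^k$ for the error-feedback memory, originally denoted $m^k$.

---

**Algorithm 1: ADOM+VR**

**Input:** $x^0,y^0,r^0\in(\mathbb R^d)^m$ and $z^0\in\mathcal L^\perp$. Set $x_f^0=\omega^0=x^0$, $y_f^0=y^0$, $z_f^0=z^0$.

For $k=0,\dots,N-1$:

1. $x_g^k=\tau_1x^k+\tau_0\omega^k+(1-\tau_1-\tau_0)x_f^k$.
2. Node $i$ draws a batch $S_i^k$ of $b$ independent indices with probabilities $p_{ij}=L_{ij}/(n\overline L_i)$.
3. $\nabla_i^k=\nabla F_i(\omega_i^k)+\frac1b\sum_{j\in S_i^k}\frac1{np_{ij}}\big[\nabla f_{ij}(x_{g,i}^k)-\nabla f_{ij}(\omega_i^k)\big]$.
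4. $x^{k+1}=x^k+\eta\alpha(x_g^k-x^{k+1})-\eta[\nabla^k-\nu x_g^k-y^{k+1}]$.
5. $x_f^{k+1}=x_g^k+\tau_2(x^{k+1}-x^k)$.
6. $\omega_i^{k+1}$ equals $x_{f,i}^k$, $x_{g,i}^k$ or $\omega_i^k$ with probabilities $p_1$, $p_2$ and $1-p_1-p_2$.
7. $y_g^k=\sigma_1y^k+(1-\sigma_1)y_f^k$ and $z_g^k=\sigma_1z^k+(1-\sigma_1)z_f^k$.
8. $y^{k+1}=y^k+\theta\beta(\nabla^k-\nu x_g^k-y^{k+1})-\theta[\nu^{-1}(y_g^k+z_g^k)+x^{k+1}]$.
9. $y_f^{k+1}=y_g^k+\sigma_2(y^{k+1}-y^k)$.
10. $z^{k+1}=z^k+\gamma\delta(z_g^k-z^k)-\mathbf W(k)[\gamma\nu^{-1}(y_g^k+z_g^k)+r^k]$.
11. $r^{k+1}=(\mathbf I-\mathbf W(k))[\gamma\nu^{-1}(y_g^k+z_g^k)+r^k]$.
12. $z_f^{k+1}=z_g^k-\zeta\mathbf W(k)(y_g^k+z_g^k)$.

**Output:** $x^N$.

---

Lines 4 and 8 form a nonsingular $2\times2$ linear system, solved locally at each node.

The original theorem leaves the parameter values to its proof, and ours differ from the values chosen there. Fix a snapshot probability $p\in(0,1]$ and define
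$$\frac1\rho=200\left(\frac1p+\sqrt{\frac{\overline L}{bp\mu}}+\chi\sqrt{\frac L\mu}\right).\tag{5}$$
Then set
$$\begin{gathered}
\nu=\frac\mu2,\qquad \alpha=\frac\mu4,\qquad \beta=\frac1{8L},\qquad \delta=\frac\beta{64},\qquad \zeta=\frac12,\\
\eta\alpha=\theta\beta=\gamma\delta=\frac\rho{1-\rho},\qquad \sigma_1=\sigma_2=\rho,\qquad p_1=p,\qquad p_2=0,\\
\tau_0=\frac{\overline L}{2bL},\qquad \lambda=\frac{\tau_0}{p-\rho},\qquad \tau_1=\tau_2=\tau:=(1+\lambda)\rho.
\end{gathered}\tag{6}$$
For $p=b/n$, full gradients are computed exactly as often as in the original analysis.

**Theorem 4.1.** *Suppose that Assumptions 3.1, 3.2, 3.4 and 3.5 hold and that $b\ge\overline L/L$. With the parameters (5)–(6), Algorithm 1 satisfies*
$$\mathbb E\|x^N-x^*\|^2\le C(1-\rho/2)^N,$$
*where $C$ depends only on $F$, $L$, $\mu$ and the input. In particular, for $p=\min\{1,b/n\}$ we have $\mathbb E\|x^N-x^*\|^2\le\varepsilon$ after*
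$$N=\mathcal O\left(\left(\frac nb+\left(\sqrt{\frac{n\overline L}{b^2L}}+\chi\right)\sqrt{\frac L\mu}\right)\log\frac C\varepsilon\right)\tag{7}$$
*iterations.*

Since $\sqrt t\le1+t$ and $\chi\ge1$, the bound (7) implies (2). Accuracy is measured in expectation, as in the original proof. The rate also holds almost surely with a random constant, because $\sum_N(1-\rho/4)^{-N}\|x^N-x^*\|^2$ has finite expectation.

**Where the proof becomes shorter.** There are four changes.

- The original argument separates $x$ from $(y,z)$, so sampling errors are carried through both halves. We separate the oracle from the network. Randomness appears in one lemma, and the network lemma involves no objective function.
- The original argument takes $\tau_1\ne\tau_2$ and $\sigma_1\neq\sigma_2$, and uses two kinds of snapshot. These choices create and cancel function values at $x_g$ and multiples of $\|y_g-y^*\|^2$. Neither quantity has to be tracked here. Inequality (15) pays for the dual step directly, and $x_f$ and $y_f$ are updated by convex combinations.
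- The accelerated gossip step is the midpoint of two simple vectors, so convexity of the squared norm bounds it.
- The rate $\rho$ is fixed first and the parameters are solved for. There are no competing contraction factors to compare at the end.

**Multi-stage consensus.** As in Kovalev et al. (2021a), one may replace $\mathbf I-\mathbf W(k)$ by a product of $\lceil\chi\rceil$ consecutive such matrices. Since $(1-1/\chi)^{\lceil\chi\rceil}\le1/2$, properties 2–4 of Assumption 3.5 then hold with $2$ in place of $\chi$. This recovers the complexity bounds of Metelev et al. (2024).

**Corollary 4.2.** *Suppose also that $L\le\overline L\le nL$, as is the case for the smallest admissible constants. Use multi-stage consensus with $b=\big\lceil\max\{\sqrt{n\overline L/L},\,n\sqrt{\mu/L}\}\big\rceil$ and $p=b/n$. Then accuracy $\varepsilon$ costs*
$$\mathcal O\left(\Big(n+\sqrt{n\overline L/\mu}\Big)\log\frac C\varepsilon\right)\quad\text{and}\quad\mathcal O\left(\chi\sqrt{L/\mu}\,\log\frac C\varepsilon\right)$$
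*expected oracle calls per node and communication rounds, respectively.*

Appendix A proves both statements.

### 4.2 Nonconvex Case

Here the objective is normalized as $f=\frac1m\sum_iF_i$, which is the normalization used in the original proof. Let $\Delta=f(x_0)-\inf f$.

---

**Algorithm 2: GT-PAGE**

**Input:** $x^0=(x_0,\dots,x_0)$, $y^0=\nabla F(x^0)$, $v^0=(\mathbf I-\mathbf P)y^0$, and $p\in(0,1]$.

For $k=0,\dots,N-1$:

1. $x^{k+1}=(\mathbf I-\mathbf W(k))x^k-\eta v^k$.
2. Node $i$ draws a batch $S_i^k$ of $b$ independent uniform indices.
3. With probability $p$, set $y^{k+1}=\nabla F(x^{k+1})$. Otherwise set $y_i^{k+1}=y_i^k+\frac1b\sum_{j\in S_i^k}[\nabla f_{ij}(x_i^{k+1})-\nabla f_{ij}(x_i^k)]$.
4. $v^{k+1}=(\mathbf I-\mathbf W(k))v^k+y^{k+1}-y^k$.

---

**Theorem 4.3.** *Suppose that Assumptions 3.1, 3.3 and 3.5 hold. Put $K=L+\hat L\sqrt{(1-p)/(bp)}$ and $\eta=1/(32\chi^2K)$. If $\hat x^N$ is drawn uniformly from $\bar x^0,\dots,\bar x^{N-1}$, then*
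$$\mathbb E\|\nabla f(\hat x^N)\|^2\le\frac{64\chi^2K\Delta}N.$$

Thus $\mathcal O(\chi^2K\Delta/\varepsilon^2)$ iterations make the left side at most $\varepsilon^2$. Appendix B contains the proof.

## References

Alghunaim, S. A. (2026). Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271.

Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

Hu, B. and Lessard, L. (2017). Dissipativity theory for Nesterov's accelerated method. *ICML*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.

Karakai, A., Eising, J., Martinelli, A., and Dörfler, F. (2025). Convergence analysis of distributed optimization: A dissipativity framework. arXiv:2510.27645.

Kovalev, D., Gasanov, E., Richtárik, P., and Gasnikov, A. (2021a). Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*. arXiv:2106.04469.

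Kovalev, D., Horváth, S., and Richtárik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*. arXiv:1901.08689.

Kovalev, D., Shulgin, E., Richtárik, P., Rogozin, A., and Gasnikov, A. (2021b). ADOM: Accelerated decentralized optimization method for time-varying networks. *ICML*. arXiv:2102.09234.

Li, H. and Lin, Z. (2021). Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596.

Li, H., Lin, Z., and Fang, Y. (2020). Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. arXiv:2009.04373.

Li, W., Antsaklis, P. J., and Lin, H. (2026). Primal-dual algorithm for distributed optimization: A dissipativity-based perspective. arXiv:2602.07196.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*. arXiv:2008.10898.

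Metelev, D., Chezhegov, S., Rogozin, A., Beznosikov, A., Sholokhov, A., Gasnikov, A., and Kovalev, D. (2024). Decentralized finite-sum optimization over time-varying networks. arXiv:2402.02490.

Nedić, A., Olshevsky, A., and Shi, W. (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer.

Qian, X., Qu, Z., and Richtárik, P. (2019). L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481.

Stich, S. U. and Karimireddy, S. P. (2019). The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.

Xin, R., Khan, U. A., and Kar, S. (2020). Fast decentralized non-convex finite-sum optimization with recursive variance reduction. arXiv:2008.07428.

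# Supplementary Material

## A Proof of Theorem 4.1

**Parameters.** We need $\tau_0,\tau\le\frac12$ and the four inequalities
$$6\chi\rho\le1,\qquad 16\chi^2\rho\gamma\le\nu,\qquad 9L\tau\rho\le(1-\rho)\alpha,\qquad 2\rho^2/\nu\le(1-\rho)\beta.\tag{8}$$
The condition on $b$ gives $\tau_0\le\frac12$. Since $\rho\le p/200$, we have $\lambda\le\overline L/(bpL)\le1/p$, and hence $\tau\le1/100$. By (5), both $L\chi^2\rho^2$ and $L\tau\rho=(1+\lambda)L\rho^2$ are at most $\mu/40000$. Now (8) follows from $\mu\le L$, $1-\rho\ge\frac12$ and $\gamma\le1024L\rho$.

**Centering.** Let $y^*=\nabla F(x^*)-\nu x^*$ and $z^*=-\nabla F(x^*)\in\mathcal L^\perp$. Subtract $x^*$ from $x,x_f,x_g,\omega$, subtract $y^*$ from $y,y_f,y_g$, and subtract $z^*$ from $z,z_f,z_g$. From now on these letters denote the centered variables. By induction, $z,z_f,z_g\in\mathcal L^\perp$.

Fix an iteration $k$. We drop its index, mark the next iterate by $+$, and write $\mathbb E_k$ for expectation conditional on the past. All random variables take finitely many values. The function
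$$G(a)=\mathrm D_F(x^*+a,x^*)-\tfrac\nu2\|a\|^2$$
is separable over the nodes, $\nu$-strongly convex and $L$-smooth. It satisfies $G(0)=0$ and $\nabla G(0)=0$, so $G\ge0$. Put
$$\begin{gathered}
g=\nabla^k-\nabla F(x^*)-\nu x_g,\qquad d_x=x^+-x,\qquad d_y=y^+-y,\\
u=y_g+z_g,\qquad v=y_f+z_f,\qquad e=\mathbf Pr,\qquad q=\tfrac\gamma\nu\mathbf Pu,\qquad s=e+q.
\end{gathered}$$
Then $\mathbb E_kg=\nabla G(x_g)$. Using (6), $y^*+z^*=-\nu x^*\in\mathcal L$, and $z_g-z=(1-\rho)(z_f-z)$, we can write Algorithm 1 as
$$(1-\rho)\alpha d_x=\rho\,[\alpha(x_g-x^+)-g+y^+],\tag{9}$$
$$(1-\rho)\beta d_y=\rho\,[\beta(g-y^+)-u/\nu-x^+],\tag{10}$$
$$x_f^+=x_g+\tau d_x=\tau x^++\tau_0\omega+(1-\tau-\tau_0)x_f,\qquad y_f^+=\rho y^++(1-\rho)y_f,\tag{11}$$
$$u=\rho(y+z)+(1-\rho)v,\qquad v^+=u+\rho d_y-\tfrac12\mathbf Wu,\tag{12}$$
$$z^+=(1-\rho)z+\rho z_f-\mathbf Ws,\qquad e^+=s-\mathbf Ws.\tag{13}$$

Each lemma below controls one of the nonnegative quantities
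$$H=\alpha\|x\|^2+\beta\|y\|^2,\qquad U=\frac{2\big(G(x_f)+\lambda G(\omega)\big)}{1+\lambda},\qquad Q=\frac{\|v\|^2}\nu+\delta\big(\|z-e\|^2+\|e\|^2\big).$$
The lemmas are linked by two cross terms, which cancel in the sum:
$$A=2\langle g,x^+\rangle-\alpha\|x_g\|^2-\beta\|g\|^2,\qquad B=\tfrac2\nu\langle u,y^+\rangle.$$

**Lemma A.1 (primal-dual step).**
$$H^+\le(1-\rho)\big(H-\alpha\|d_x\|^2-\beta\|d_y\|^2\big)-\rho A-\rho B.$$

*Proof.* Take the inner product of (9) with $2x^+$. We have
$$2\langle d_x,x^+\rangle=\|x^+\|^2-\|x\|^2+\|d_x\|^2,\qquad 2\langle x_g-x^+,x^+\rangle\le\|x_g\|^2-\|x^+\|^2.$$
Therefore
$$\alpha\|x^+\|^2\le(1-\rho)\alpha(\|x\|^2-\|d_x\|^2)+\rho\big[\alpha\|x_g\|^2-2\langle g,x^+\rangle+2\langle x^+,y^+\rangle\big].$$
In the same way, (10) gives
$$\beta\|y^+\|^2\le(1-\rho)\beta(\|y\|^2-\|d_y\|^2)+\rho\big[\beta\|g\|^2-B-2\langle x^+,y^+\rangle\big].$$
Add the two inequalities. ∎

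**Lemma A.2 (oracle).**
$$\mathbb E_kU^+\le(1-\rho)U+\rho\,\mathbb E_kA+9L\tau\rho\,\mathbb E_k\|d_x\|^2.$$

*Proof.* Let $\xi=g-\nabla G(x_g)$ and $V=\mathbb E_k\|\xi\|^2$. Put $a=x^*+\omega$ and $c=x^*+x_g$. Independence of the samples and (3), applied to each $f_{ij}$, give
$$V\le\frac1b\sum_{i,j}\frac{\|\nabla f_{ij}(a_i)-\nabla f_{ij}(c_i)\|^2}{n^2p_{ij}}\le\frac{2\overline L}b\mathrm D_F(a,c)\le\frac{4\overline L}b\mathrm D_G(\omega,x_g).$$
The last step holds because $\mathrm D_F(a,c)-\mathrm D_G(\omega,x_g)=\frac\nu2\|\omega-x_g\|^2\le\mathrm D_G(\omega,x_g)$. Since $\tau_0=4\beta\overline L/b$, we get
$$\beta V\le\tau_0\mathrm D_G(\omega,x_g).\tag{14}$$
Next, $\mathrm D_G(0,x_g)$ is at least $\frac\nu2\|x_g\|^2$ by strong convexity, and at least $\frac1{2L}\|\nabla G(x_g)\|^2$ by (3). Adding these bounds gives
$$2\mathrm D_G(0,x_g)\ge\alpha\|x_g\|^2+\beta\|\nabla G(x_g)\|^2=\alpha\|x_g\|^2+\beta\,\mathbb E_k\|g\|^2-\beta V.\tag{15}$$

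Let $\ell=G-\mathrm D_G(\cdot,x_g)$ be the affine function tangent to $G$ at $x_g$. By smoothness and (11),
$$G(x_f^+)\le\tau\ell(x^+)+\tau_0\ell(\omega)+(1-\tau-\tau_0)\ell(x_f)+\tfrac{L\tau^2}2\|d_x\|^2.\tag{16}$$
Here $\ell(x_f)\le G(x_f)$, and $\tau_0\ell(\omega)\le\tau_0G(\omega)-\beta V$ by (14). For the first term, write $\ell(x^+)=\langle g-\xi,x^+\rangle-\mathrm D_G(0,x_g)$. Using (15) and $\mathbb E_k\langle\xi,x\rangle=0$, we obtain
$$\begin{aligned}
2\tau\,\mathbb E_k\ell(x^+)&\le\tau\,\mathbb E_kA+\tau\beta V-2\tau\,\mathbb E_k\langle\xi,d_x\rangle\\
&\le\tau\,\mathbb E_kA+2\beta V+8L\tau^2\,\mathbb E_k\|d_x\|^2.
\end{aligned}$$
The second line uses $\tau\le1$ and $-2\tau\langle\xi,d_x\rangle\le\beta\|\xi\|^2+\tau^2\|d_x\|^2/\beta$. The variance therefore cancels in (16), leaving
$$2\,\mathbb E_kG(x_f^+)\le2\tau_0G(\omega)+2(1-\tau-\tau_0)G(x_f)+\tau\,\mathbb E_kA+9L\tau^2\,\mathbb E_k\|d_x\|^2.$$

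By separability, $\mathbb E_kG(\omega^+)=pG(x_f)+(1-p)G(\omega)$. Add $2\lambda$ times this identity. The definitions of $\lambda$ and $\tau$ say exactly that
$$\tau_0+\lambda(1-p)=(1-\rho)\lambda,\qquad 1-\tau-\tau_0+\lambda p=1-\rho.$$
Dividing by $1+\lambda=\tau/\rho$ finishes the proof. ∎

**Lemma A.3 (network).**
$$Q^+\le(1-\rho)Q+\rho B+\tfrac{2\rho^2}\nu\|d_y\|^2+2\rho\delta\|z_f\|^2.$$

*Proof.* By (12), $v^+$ is the midpoint of $u-\mathbf Wu$ and $u+2\rho d_y$. Convexity and (4) give
$$\|v^+\|^2\le\|u\|^2+2\rho\langle u,d_y\rangle+2\rho^2\|d_y\|^2-\tfrac1{2\chi}\|\mathbf Pu\|^2.$$
Also by (12), $\|u\|^2-2\rho\langle u,y+z\rangle\le\|u-\rho(y+z)\|^2\le(1-\rho)\|v\|^2$. Hence
$$\|v^+\|^2\le(1-\rho)\|v\|^2+2\rho\langle u,y^++z\rangle+2\rho^2\|d_y\|^2-\tfrac1{2\chi}\|\mathbf Pu\|^2.\tag{17}$$

Now let $Z=\|z-e\|^2+\|e\|^2$. By (13),
$$z^+-e^+=(1-\rho)(z-s)+\rho(z_f-s),\qquad \|e^+\|^2\le(1-\chi^{-1})\|s\|^2.$$
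Convexity, followed by $6\chi\rho\le1$, gives
$$\begin{aligned}
Z^+&\le(1-\rho)\|z-s\|^2+\big(1+2\rho-\tfrac1\chi\big)\|s\|^2+2\rho\|z_f\|^2\\
&\le(1-\rho)\Big[\|z-s\|^2+\big(1-\tfrac1{2\chi}\big)\|s\|^2\Big]+2\rho\|z_f\|^2.
\end{aligned}$$
Since $s=e+q$, the bracket equals
$$\|z-e\|^2-\|e\|^2-2\langle z,q\rangle+2\big(1-\tfrac1{4\chi}\big)\|e+q\|^2.$$
Young's inequality $(1-t)\|e+q\|^2\le\|e\|^2+\|q\|^2/t$, with $t=1/(4\chi)$, bounds it by $Z-2\langle z,q\rangle+8\chi\|q\|^2$. Multiply by $\delta$ and use $(1-\rho)\delta\gamma=\rho$ and $z\in\mathcal L^\perp$:
$$\delta Z^+\le(1-\rho)\delta Z-\tfrac{2\rho}\nu\langle u,z\rangle+\tfrac{8\chi\rho\gamma}{\nu^2}\|\mathbf Pu\|^2+2\rho\delta\|z_f\|^2.$$
Add (17) divided by $\nu$. The terms $\langle u,z\rangle$ cancel, and the coefficient of $\|\mathbf Pu\|^2$ is nonpositive by (8). ∎

**Proof of Theorem 4.1.** Let
$$\Phi=H+U+Q+\tfrac\beta4\|y_f\|^2.$$
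By (11), $\|y_f^+\|^2\le(1-\rho)\|y_f\|^2+\rho\|y^+\|^2$. Add $\beta/4$ times this inequality to the three lemmas and take expectations. The terms $A$ and $B$ cancel. By (8), the coefficients of $\|d_x\|^2$ and $\|d_y\|^2$ are nonpositive. What remains is
$$\mathbb E_k\Phi^+\le(1-\rho)\Phi+\tfrac\rho4\,\beta\,\mathbb E_k\|y^+\|^2+2\rho\delta\|z_f\|^2.$$
We have $\beta\|y^+\|^2\le\Phi^+$. Since $z_f=v-y_f$ and $\beta\le1/\nu$, we also have
$$2\delta\|z_f\|^2\le\tfrac\beta{16}\big(\|v\|^2+\|y_f\|^2\big)\le\tfrac14\Phi.$$
Thus $(1-\rho/4)\,\mathbb E_k\Phi^+\le(1-3\rho/4)\Phi$, which implies
$$\mathbb E_k\Phi^+\le(1-\rho/2)\Phi.$$
Iterating and using $\alpha\|x\|^2\le\Phi$ proves the first claim with $C=\Phi^0/\alpha$. As $U^0=2G(x^0)$, this constant depends only on $F$, $L$, $\mu$ and the input.

It therefore suffices to take $N\ge\frac2\rho\log\frac C\varepsilon$. For $b\le n$, substituting $p=b/n$ into (5) gives (7). For $b>n$ we have $p=1$, and the first two terms in (5) are at most $\sqrt{L/\mu}$, so (7) holds again. ∎

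**Proof of Corollary 4.2.** The chosen batch size satisfies $\overline L/L\le b\le n$, and rounding increases it by a factor of at most two. The proof above uses only properties 2–4 of Assumption 3.5, so it applies with $2$ in place of $\chi$. This gives $N=\mathcal O(\sqrt{L/\mu}\log(C/\varepsilon))$. After one initial full gradient, each iteration costs $\mathcal O(\chi)$ rounds and, in expectation, at most $2b+pn=3b$ oracle calls per node. ∎

## B Proof of Theorem 4.3

For a random sequence $a$, define the seminorm $[a]=\big(\sum_{k=1}^N\mathbb E\|a^k\|^2\big)^{1/2}$. If $a^0=0$, delaying the sequence by one step does not increase it. Put
$$d^k=x^k-x^{k-1},\qquad \xi^k=y^k-\nabla F(x^k),\qquad S=K-L,\qquad R^2=\sum_{k=0}^{N-1}\mathbb E\|\bar v^k\|^2.$$
The initialization gives $\xi^0=\mathbf Px^0=\mathbf Pv^0=0$. Averaging lines 1 and 4 of Algorithm 2 over the nodes gives $\bar x^{k+1}=\bar x^k-\eta\bar v^k$ and $\bar v^k=\bar y^k$.

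**Estimator error.** With probability $p$ we have $\xi^k=0$. Otherwise $\xi^k-\xi^{k-1}$ has conditional mean zero and conditional second moment at most $\hat L^2\|d^k\|^2/b$. Hence
$$\mathbb E\|\xi^k\|^2\le(1-p)\,\mathbb E\|\xi^{k-1}\|^2+pS^2\,\mathbb E\|d^k\|^2.$$
Summing over $k$ gives $[\xi]\le S[d]$. Since $y^k=\nabla F(x^k)+\xi^k$, the sequence $y^k-y^{k-1}$ has seminorm at most $L[d]+2[\xi]\le2K[d]$.

**Consensus error.** On $\mathcal L^\perp$, the operator $\mathbf I-\mathbf W(k)$ has norm at most $1-\frac1{2\chi}$. Applying $\mathbf P$ to lines 4 and 1 gives
$$[\mathbf Pv]\le\big(1-\tfrac1{2\chi}\big)[\mathbf Pv]+2K[d],\qquad [\mathbf Px]\le\big(1-\tfrac1{2\chi}\big)[\mathbf Px]+\eta[\mathbf Pv].$$
Thus $[\mathbf Px]\le8\chi^2\eta K[d]=[d]/4$. On the other hand,
$$d^k=\mathbf Px^k-\mathbf Px^{k-1}-\eta(\mathbf I-\mathbf P)v^{k-1},$$
so $[d]\le2[\mathbf Px]+\eta\sqrt m\,R$. Together these bounds give $[d]\le2\eta\sqrt m\,R$.

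**Descent.** The error $w^k=\bar v^k-\nabla f(\bar x^k)$ satisfies $\sqrt m\,\|w^k\|\le\|\xi^k\|+L\|\mathbf Px^k\|$. Therefore $w^0=0$ and
$$[w]\le K[d]/\sqrt m\le2\eta KR\le R/16.$$
Smoothness of $f$ gives
$$f(\bar x^{k+1})\le f(\bar x^k)-\tfrac\eta2\Big(\|\nabla f(\bar x^k)\|^2+(1-\eta L)\|\bar v^k\|^2-\|w^k\|^2\Big).$$
Take expectations, sum over $k<N$, and use $\eta L\le1/32$:
$$\sum_{k=0}^{N-1}\mathbb E\|\nabla f(\bar x^k)\|^2\le\frac{2\Delta}\eta-\Big(1-\frac1{32}-\frac1{256}\Big)R^2\le64\chi^2K\Delta.$$
Dividing by $N$ proves the theorem. ∎
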